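# Learning Arbitrary Gaussian Mixtures from Positive Pairs in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ arbitrary Gaussians in $d$ dimensions can be learned from polynomially many samples, but all known algorithms take time $d^{\Omega(k)}$, and statistical query algorithms cannot do better. In this paper, we show that the positive pairs used in contrastive learning remove this barrier. We consider unlabeled pairs of points that are drawn from a common component with probability $\rho$ and are independent otherwise. We give an algorithm that learns the mixture to total variation distance $\epsilon$ in time
$$\mathrm{poly}(d,b,1/\rho)\cdot(k/\epsilon)^{O(\log^5k)},$$
where $b$ bounds the logarithmic scale of the parameters. The means, covariances and weights are otherwise arbitrary. After this stage, $\tilde O(k/\epsilon^2)$ labels suffice to classify within $\epsilon$ of the Bayes error, in any dimension. The main tool is a halving argument that lists all Gaussians whose moments lie near a given low-dimensional subspace.

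## 1 Introduction

Gaussian mixtures are a basic model of data with latent classes, and a standard example of a gap between statistics and computation. A mixture of $k$ Gaussians in $\mathbb R^d$ can be learned to total variation distance $\epsilon$ from $\tilde O(kd^2/\epsilon^2)$ samples (Ashtiani et al., 2020). The best algorithms for arbitrary mixtures have running time $d^{O(k)}$, multiplied by a function of $k$ and $\epsilon$ (Bakshi et al., 2022). This exponent is necessary for statistical query algorithms (Diakonikolas et al., 2017), and lattice assumptions rule out polynomial time (Bruna et al., 2021; Gupte et al., 2022).

Unlabeled data often carry slightly more information than independent samples do. Two frames of a video, two records of a user, or two augmentations of an image tend to share a latent class. Contrastive learning is built on such positive pairs, and its standard model treats them as independent draws from the same class (Saunshi et al., 2019). Fitting Gaussian mixtures with this kind of side information goes back at least to Shental et al. (2003).

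Existing guarantees for pairs cover special mixtures. Chaudhuri et al. (2009) require separated means. Bansal et al. (2025) introduce a model of noisy pairs for Gaussian mixtures and analyze population minimizers of contrastive losses when all components share a covariance. For arbitrary mixtures, to our knowledge, no algorithm using pairs was known to be faster than one that ignores the pairing. This leaves the following question:

> *Do positive pairs remove the exponential cost of learning arbitrary Gaussian mixtures?*

We answer it affirmatively. The cross-moments of a pair reveal a $k$-dimensional subspace containing the moment vector of every component. The difficulty is to find the components inside this subspace. Exhaustive search takes time exponential in $k$, and multi-view tensor methods need a third view and a rank condition. Methods for spherical mixtures rely on unbiased estimates of tensor powers of the parameters, which one sample does not supply for a covariance matrix.

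Our contributions are the following.

- We learn any Gaussian mixture from pairs in time polynomial in the dimension and quasi-polynomial in the number of components. No separation, minimum weight or genericity is assumed, and the condition number enters only through its logarithm. An inverse-polynomial fraction of genuine pairs is enough.

- The algorithm produces a list that contains an approximation of every component of non-negligible weight, and whose size does not depend on $d$. This gives nearly Bayes-optimal classification from $\tilde O(k/\epsilon^2)$ labels. The guarantee for a Gaussian component holds even when all other components are arbitrary distributions.

- We prove a halving lemma for Stein operators acting on a subspace of moments. It extends the small-cover method of Diakonikolas and Kane (2020), in the regime of logarithmic degree, from points to covariance matrices.

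**Notation.** We write $\|\cdot\|$ for a Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. Total variation distance is $\mathrm{TV}$, and $\mathrm{dist}(v,V)$ is the distance from a vector to a subspace. A distribution and its density share a symbol. Constants in $O(\cdot)$ and exponents in $\mathrm{poly}(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides polylogarithmic factors in its argument.

## 2 Related Work

**Learning Gaussian Mixtures.** Moitra and Valiant (2010) and Belkin and Sinha (2010) gave polynomial-time algorithms for each fixed $k$. Faster algorithms use additional structure. For identity covariances, Diakonikolas and Kane (2020) obtain time $\mathrm{poly}(d)(k/\epsilon)^{O(\log^2k)}$ by covering the near-zero set of a space of polynomials and then fitting weights. We follow this two-stage plan. Polynomial time is known for separated spherical mixtures (Liu and Li, 2022) and for mixtures of linear regressions with standard Gaussian covariates (Diakonikolas and Kane, 2025; Cao et al., 2026). For unequal covariances, Ge et al. (2015) treat smoothed instances, Anderson et al. (2024) treat centered and separated components, and Chen et al. (2025) obtain time $d^{\mathrm{poly}(k/\epsilon)}$ for well-conditioned components with bounded parameters.

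**Learning from Grouped Samples.** Anandkumar et al. (2012) learn mixtures from three views under rank conditions. Ritchie et al. (2020) prove consistency for identifiable mixtures from grouped observations. For mixed linear regression, Kong et al. (2020) and Jain et al. (2024) estimate a subspace from small batches and then rely on some batches whose size grows with $k$. Our first step uses the fact that within-component noise averages out of a cross-view moment matrix, so that its leading eigenvectors carry the signal. This fact is used by Chaudhuri et al. (2009) and Kong et al. (2020), and in the analysis of SimCLR by Zhang and Cao (2024).

## 3 Problem Setting

This section defines the data and the model of computation.

### 3.1 A data model for positive pairs

**Definition 3.1.** Let $G_1,\dots,G_k$ be distributions on $\mathbb R^d$, let $w$ be a probability vector, and let $\rho\in(0,1]$. Let $\Pi$ be a symmetric matrix with nonnegative entries and row sums $w_1,\dots,w_k$, such that
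$$\Pi\succeq\rho\cdot\mathrm{diag}(w).$$
A pair $(x,x')$ is generated as follows.

1. Hidden labels $(z,z')$ are drawn with $\Pr(z=i,z'=j)=\Pi_{ij}$.
2. The views $x\sim G_z$ and $x'\sim G_{z'}$ are drawn independently.

The pair has law $P=\sum_{i,j}\Pi_{ij}G_i\otimes G_j$, and each view has law $M=\sum_iw_iG_i$.

The main example is $\Pi=\rho\,\mathrm{diag}(w)+(1-\rho)ww^\top$, the noise model of Bansal et al. (2025). A pair is then genuine with probability $\rho$ and independent otherwise, and the learner is not told which. When $\rho=1$, the two views always share a component.

### 3.2 Model of computation

The learner receives independent pairs from $P$. We count real arithmetic operations. Exponentials, logarithms and standard Gaussian samples have unit cost, and symmetric eigendecompositions have polynomial cost.

## 4 Main result

In this section, we state the learning guarantee and its consequences. Call $N(\mu,\Sigma)$ *$b$-bounded* if $\|\mu\|\le2^b$ and $4^{-b}I\preceq\Sigma\preceq4^bI$.

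**Condition 4.1.** The pairs follow Definition 3.1, and:

1. Every $G_i$ is a $b$-bounded Gaussian.
2. The learner knows $k\ge2$, $b\ge1$ and $\rho$.

Every mixture of nondegenerate Gaussians satisfies the first item for some $b$. For rational parameters, $b$ is at most polynomial in their bit length.

**Theorem 4.2.** *Under Condition 4.1, for every $\epsilon\in(0,1/2)$, there is an algorithm that uses*
$$\mathrm{poly}(d,b,1/\rho)\cdot(k/\epsilon)^{O(\log^5k)}$$
*pairs and operations and outputs an explicit mixture $\hat P$ of products of Gaussians. With probability at least $0.9$, $\mathrm{TV}(\hat P,P)\le\epsilon$. In particular, the first marginal $\hat M$ of $\hat P$ is a Gaussian mixture with $\mathrm{TV}(\hat M,M)\le\epsilon$.*

For comparison, we recall the lower bound without pairs.

**Theorem 4.3** (Diakonikolas et al., 2017). *There is a constant $c>0$ such that, for large $k$ and $d\ge k^{1/c}$, every statistical query algorithm that learns mixtures of $k$ Gaussians in $\mathbb R^d$ to total variation distance $c$ makes at least $2^{d^c}$ queries or a query of tolerance at most $d^{-ck}$.*

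With pairs, the exponent of $d$ is an absolute constant, and the remaining factor is quasi-polynomial. If $b$ and $1/\rho$ are polynomial in $d$, Theorem 4.2 gives polynomial time whenever $k/\epsilon\le\exp((\log d)^{1/6})$. Without pairs, roughly $\log d$ components already require superpolynomial time, assuming exponential hardness of learning with errors (Gupte et al., 2022).

The algorithm also supports classification and clustering. Let $\mathrm{err}^*$ be the Bayes error of predicting $z$ from $x$.

**Corollary 4.4.** *Under Condition 4.1, each of the following can be computed within the resources of Theorem 4.2, with probability at least $0.9$.*

1. *From $O(k\log^5(k)\log(k/\epsilon)/\epsilon^2)$ additional labeled examples $(x,z)$, a classifier with error at most $\mathrm{err}^*+\epsilon$.*
2. *If $\rho=1$, with no labels, a test that decides whether two independent draws from $M$ share a component, with error at most $10\,\mathrm{err}^*+8\epsilon$.*

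**Remark 4.5.** A linear regression with Gaussian covariates and Gaussian noise is a Gaussian distribution on covariate–response vectors. Theorem 4.2 therefore learns the density of a mixture of regressions from two examples per task. Each component may have its own nondegenerate covariate distribution and its own positive noise level.

## 5 Proof Sketch

This section states the steps of the proof. Complete proofs are in the appendices. Throughout, we set
$$h=\lfloor2\log_2k\rfloor+1,\qquad t=2h,$$
so that $2^h>k^2$.

We analyze one component at a time. An *$(r,\lambda)$-source for $Q$* is a distribution on pairs of the form $\sum_{i,j\le r}\Pi_{ij}Q_i\otimes Q_j$. Here $Q_1=Q$, the other $Q_i$ are arbitrary distributions, and $\Pi$ is a symmetric matrix of probabilities with $\Pi\succeq\lambda e_1e_1^\top$. We use three facts.

- **(S1)** $P$ is a $(k,\rho w_i)$-source for $G_i$.
- **(S2)** Applying the same map to both views, with independent randomness, gives an $(r,\lambda)$-source for the image of $Q$.
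- **(S3)** Let $(x,x')$ and $(y,y')$ be independent draws from a $(k,\lambda)$-source for $N(\mu,\Sigma)$. Then $(x-y,x'-y')/\sqrt2$ is a $(k^2,\lambda^2)$-source for $N(0,\Sigma)$, because its matrix is $\Pi\otimes\Pi$.

We say that an algorithm *decodes* a quantity *at cost $Z$* if two things hold for any given $\zeta\in(0,1/2)$. On every input, it returns at most $Z$ candidates using $Z\cdot\mathrm{poly}(d,1/\lambda,1/\zeta)$ pairs and operations. Under the stated hypotheses, some candidate has the stated accuracy with probability at least $1-\zeta$. Every call uses fresh pairs.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $n$ variables. We give it the rotation-invariant Fischer inner product, in which monomials are orthogonal and $\|x^m\|^2=m_1!\cdots m_n!$. For a unit vector $u$, multiplication by $\langle u,x\rangle$ maps $\mathcal P_{j-1}$ to $\mathcal P_j$ with norm at most $\sqrt j$, and its adjoint is $\partial_u$.

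The dual space $\mathcal P_j^*$ carries the dual norm. Evaluation at $\theta$ is an element $\mathrm{ev}_\theta\in\mathcal P_t^*$, with $\|\mathrm{ev}_\theta\|\le(1+\|\theta\|)^t$. The moments of a distribution $Q$ form the element $\mathbb E_Q\,\mathrm{ev}_x$.

**The cross-view subspace.** For any feature map $\Psi$, the matrix $\mathbb E\,\Psi(x)\Psi(x')^\top$ has low rank. This is the only place where decoding uses the pairing.

**Lemma 5.1.** *Suppose we are given a $(k^2,\lambda)$-source for $Q$ and a map $\Psi$ into $\mathbb R^N$ with $\mathbb E_Q\|\Psi\|^2\le B^2$, where $B\ge1>\delta>0$. With $\mathrm{poly}(N,B/\delta,1/\lambda,1/\zeta)$ pairs, evaluations of $\Psi$ and operations, one can find a subspace $V$ of dimension at most $k^2$ such that $\mathrm{dist}(\mathbb E_Q\Psi,V)\le\delta$ with probability at least $1-\zeta$.*

**Halving with Stein operators.** For a coordinate $a\in[n]$, consider two types of operators:
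$$
\begin{aligned}
\text{point type:}&\quad D_{a,\beta}\,p=(x_a-\beta)p,&&\beta\in\mathbb R,\\
\text{covariance type:}&\quad D_{a,\beta}\,p=x_ap-\langle\beta,\nabla p\rangle,&&\beta\in\mathbb R^n.
\end{aligned}
$$
For the first type, $\mathrm{ev}_\theta\circ D_{a,\theta_a}=0$. For the second, Stein's identity says that the moments $v$ of $N(0,\Sigma)$ satisfy $v\circ D_{a,\Sigma e_a}=0$.

A guess $\beta$ therefore cuts out a linear slice of $V$. Slices for distant guesses are essentially disjoint, so they cannot both occupy more than half of $V$. Either some correct guess halves the dimension, or every correct guess can be recognized by the size of its slice. This is the halving principle of Littlestone (1988), with dimension in place of cardinality.

**Lemma 5.2.** *Fix either type. Let $R\ge1$, $\eta\in(0,1)$ and $\delta=(\eta/(12R\sqrt t))^h$. Let $\mathcal C_1,\dots,\mathcal C_n$ be sets of parameters of norm at most $R$, with total size $c\ge1$. Let $V\subseteq\mathcal P_t^*$ have dimension at most $k^2$. In time $(2cn)^{O(h)}$ one can compute at most $hc^h$ tuples with the following property.*

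*Suppose $v^*\in\mathcal P_t^*$ and $\beta_a^*\in\mathcal C_a$ satisfy*
$$v^*(1)=1,\qquad\mathrm{dist}(v^*,V)\le\delta,\qquad\|v^*\circ D_{a,\beta_a^*}\|\le\delta\quad\text{for all }a,$$
*where the last norm is taken in $\mathcal P_{t-1}^*$. Then some computed tuple $(\hat\beta_a)_{a\le n}$ has $\|\hat\beta_a-\beta_a^*\|\le\eta$ for all $a$.*

**Decoding points and covariances.** For the point type, each $\mathcal C_a$ can be a one-dimensional grid. This gives the following version of the covering result of Diakonikolas and Kane (2020).

**Lemma 5.3.** *There is an absolute constant $C_*$ for which the following holds. Let $R\ge1$, $\eta\in(0,1)$ and $U=nkR/\eta$, and let $\theta\in\mathbb R^n$ have norm at most $R$. Suppose we are given a $(k^2,\lambda)$-source for $Q$ and a map $\Psi$ into $\mathcal P_t^*$, computable in time $\mathrm{poly}(d)U^{O(h)}$, with*
$$\mathbb E_Q\|\Psi\|^2\le U^{O(h)},\qquad\|\mathbb E_Q\Psi-\mathrm{ev}_\theta\|\le U^{-C_*h}.$$
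*Then $\theta$ can be decoded to Euclidean accuracy $\eta$ at cost $U^{O(h^2)}$.*

For the covariance type, a guess is a whole column, and a grid would be exponentially large. However, once the scalar $\Sigma_{aa}$ is known, every polynomial in the column $\Sigma e_a$ has an unbiased estimator. Lemma 5.3 then lists candidates for each column, and Lemma 5.2 assembles them.

**Lemma 5.4.** *Let $R\ge1$, $\eta\in(0,1)$ and $U=nkR/\eta$. Given a $(k^2,\lambda)$-source for $N(0,\Sigma)$ on $\mathbb R^n$ with $\|\Sigma\|_{\rm op}\le R$, one can decode $\Sigma$ to Frobenius accuracy $\eta$ at cost $U^{O(h^4)}$.*

**Removing the dimension from the cost.** For a nondegenerate Gaussian $G$, let $\Lambda_G$ be the second-moment matrix of $(1,x)$ under $x\sim G$, as in Calvo and Oller (1990). Define
$$\Delta(G,G')=\big\|\log\big(\Lambda_G^{-1/2}\Lambda_{G'}\Lambda_G^{-1/2}\big)\big\|_F.$$
This is the congruence-invariant metric on positive definite matrices (Bhatia, 2007, Chapter 6). Hence $\Delta$ is a metric on Gaussians that is invariant under invertible affine maps.

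**Lemma 5.5.** *Let $K\ge2$ and $\epsilon\in(0,1/2)$. Let $Q$ and $\gamma$ be nondegenerate Gaussians on $\mathbb R^d$ with $\Delta(Q,\gamma)\le\log K$. Given $\gamma$ and a $(k,\lambda)$-source for $Q$, one can decode $Q$ to total variation accuracy $\epsilon$ at cost $(kK/\epsilon)^{C_0h^5}$, where $C_0$ is an absolute constant. All candidates are nondegenerate Gaussians.*

The proof reduces the covariance to $k^2$ quadratic statistics and splits each into two parts. The low-rank parts are handled by Lemma 5.4. The other parts have small operator norm, so they behave like Gaussians with known covariance and are handled by Lemma 5.3.

**Removing the reference Gaussian.** After adding enough noise, every component is close to one known Gaussian. We lower the noise gradually and use each list to supply references for the next level. A likelihood-based pruning step keeps the lists from growing.

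**Theorem 5.6.** *Let the pairs follow Definition 3.1 with arbitrary $G_1,\dots,G_k$, and let $\alpha,\epsilon\in(0,1/2)$. There is an algorithm that outputs at most $Z=(k/(\alpha\epsilon))^{O(\log^5k)}$ nondegenerate Gaussians, using $Z\cdot\mathrm{poly}(d,b,1/\rho)$ pairs and operations. With probability at least $0.99$, every $G_i$ that is a $b$-bounded Gaussian with $w_i\ge\alpha$ is within total variation distance $\epsilon$ of some output.*

**Fitting the weights.** The last step is a convex problem. It tolerates the light components that the list may miss.

**Lemma 5.7.** *Let $f_1,\dots,f_N$ be positive densities, and let a density $P$ be within total variation distance $\epsilon\in(0,1)$ of some mixture of them. With $\mathrm{poly}(N/\epsilon)$ samples, density evaluations and operations, one can compute a mixture $\hat P$ of the $f_j$ with $\mathbb E\,\mathrm{TV}(\hat P,P)\le\sqrt{5\epsilon}$.*

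Theorem 4.2 follows by applying Lemma 5.7 to all products of two Gaussians from Theorem 5.6.

## 6 Conclusion

We have shown that weakly correlated pairs reduce the cost of learning an arbitrary Gaussian mixture to a fixed polynomial in the dimension times a quasi-polynomial in $k$. The same data reduce the number of labels needed for nearly optimal classification to one that is independent of the dimension.

Our bound is not polynomial in $k$, and the output may have more than $k$ components. Whether pairs allow fully polynomial time remains open. It would also be useful to know whether gradient descent on a contrastive loss can achieve a similar guarantee.

## Appendix A. Proofs for decoding

### A.1 Proof of Lemma 5.1

Put $B'=2B^2/\delta$ and $\bar\Psi=\Psi\cdot\mathbf 1\{\|\Psi\|\le B'\}$, and let $\psi_i=\mathbb E_{Q_i}\bar\Psi$. Then $\|\psi_1-\mathbb E_Q\Psi\|\le B^2/B'=\delta/2$. The matrix
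$$C=\mathbb E\,\bar\Psi(x)\bar\Psi(x')^\top=\sum_{i,j}\Pi_{ij}\psi_i\psi_j^\top$$
has rank at most $k^2$ and satisfies $C\succeq\lambda\psi_1\psi_1^\top$.

Let $\hat C$ be its symmetrized empirical version from $m$ pairs, so that $\mathbb E\|\hat C-C\|_F^2\le B'^4/m$. Put $\nu=\lambda\delta^2/8$. For $m\ge B'^4/(\zeta\nu^2)$, we have $\|\hat C-C\|_{\rm op}\le\nu$ with probability at least $1-\zeta$.

Let $V$ be spanned by the top $\min(k^2,N)$ eigenvectors of $\hat C$. By Weyl's inequality, every unit $u\perp V$ has $u^\top\hat Cu\le\nu$. Thus $\lambda\langle u,\psi_1\rangle^2\le u^\top Cu\le2\nu$, which gives $\mathrm{dist}(\psi_1,V)\le\delta/2$. ∎

### A.2 Proof of Lemma 5.2

Put $L=2R\sqrt t$, so that $\delta=(\eta/(6L))^h$. Each $D_{a,\beta}$ maps $\mathcal P_{j-1}$ to $\mathcal P_j$ with norm at most $L$ for $j\le t$. For $v\in\mathcal P_j^*$ with $j\ge2$, let $v^\downarrow$ be its restriction to $\mathcal P_{j-2}$. We first prove an auxiliary inequality.

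**Lemma A.1.** *For either type, $\|\beta-\beta'\|\cdot\|v^\downarrow\|\le\|v\circ D_{a,\beta}\|+\|v\circ D_{a,\beta'}\|$.*

*Proof.* Let $\beta\ne\beta'$. It suffices to write each $q\in\mathcal P_{j-2}$ as $(D_{a,\beta}-D_{a,\beta'})p$ with $p\in\mathcal P_{j-1}$ and $\|p\|\le\|q\|/\|\beta-\beta'\|$.

For the point type, take $p=q/(\beta'-\beta)$. For the covariance type, the difference of the operators is $\langle\beta'-\beta,\nabla\rangle$, which is $\|\beta-\beta'\|\partial_1$ after a rotation. The antiderivative $x^m\mapsto x^{m+e_1}/(m_1+1)$ preserves orthogonality of monomials and does not increase their norms. ∎

*Proof of Lemma 5.2.* The algorithm explores a tree. A node at depth $l$ is a subspace $W\subseteq\mathcal P_{t-2l}^*$, and the root is $V$. Zero subspaces are not processed.

**Slices.** Fix a node $W\ne0$, a coordinate $a$ and $\beta\in\mathcal C_a$. Choose a basis of $W$ that is orthogonal for both positive semidefinite forms $\|v^\downarrow\|^2$ and $\|v\circ D_{a,\beta}\|^2$. To obtain one, take a basis of their common kernel, and on a complement diagonalize one form relative to their sum.

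Let $W_{a,\beta}$ be spanned by the basis vectors satisfying
$$\|v\circ D_{a,\beta}\|<\tfrac\eta2\|v^\downarrow\|,\tag{1}$$
and let $W'_{a,\beta}$ be spanned by the others. By orthogonality, (1) holds for every nonzero $v\in W_{a,\beta}$, and the reverse weak inequality holds on $W'_{a,\beta}$.

Call $(a,\beta)$ *heavy* if $\dim W_{a,\beta}>\frac12\dim W$. If $(a,\beta)$ and $(a,\beta')$ are both heavy, their slices share a nonzero vector. Lemma A.1 and (1) then give
$$\|\beta-\beta'\|<\eta.\tag{2}$$

**Algorithm.** If every coordinate has a heavy parameter at $W$, output one tuple of such parameters. In all cases, create the child $\{v^\downarrow:v\in W_{a,\beta}\}$ for each $(a,\beta)$ that is not heavy.

The dimension at least halves along every edge. Since $2^h>k^2$, nonzero nodes have depth at most $h-1$. In particular, their degree $t-2l$ is at least $2$, so the construction is well defined. Each node has at most $c$ children and lies in a space of dimension at most $(n+1)^t$. This proves the size and time bounds.

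**Correctness.** Put $\delta_l=(5L/\eta)^l\delta$. Call a node at depth $l$ *good* if the restriction of $v^*$ to $\mathcal P_{t-2l}$ is within $\delta_l$ of it. The root is good. For $l\le h$ we have $\delta_l<1$, while every restriction of $v^*$ has norm at least $v^*(1)=1$. So good nodes are nonzero.

Let $W$ be a good node of greatest depth $l$, and choose $v\in W$ within $\delta_l$ of the restriction of $v^*$. Suppose that some $(a,\beta_a^*)$ is not heavy, and write $D=D_{a,\beta_a^*}$. Then
$$\|v\circ D\|\le\delta+L\delta_l\le2L\delta_l.$$
Decompose $v=v_1+v_2$ with $v_1\in W_{a,\beta_a^*}$ and $v_2\in W'_{a,\beta_a^*}$. Orthogonality gives
$$\|v_2^\downarrow\|\le\frac2\eta\|v_2\circ D\|\le\frac2\eta\|v\circ D\|\le\frac{4L}{\eta}\delta_l.$$
Thus $v_1^\downarrow$ is within $(1+4L/\eta)\delta_l\le\delta_{l+1}$ of the restriction of $v^*$. The corresponding child is good, contradicting the choice of $W$.

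Therefore every $(a,\beta_a^*)$ is heavy at $W$. The algorithm outputs a tuple there, and (2) shows that it is accurate. ∎

### A.3 Proof of Lemma 5.3

Put $\eta_1=\eta/(2\sqrt n)$, and let $\delta$ be the tolerance of Lemma 5.2 for radius $R$ and accuracy $\eta_1$. Choose the absolute constant $C_*$ so that $U^{-C_*h}\le\delta/2$. Lemma 5.1, with accuracy $\delta/2$, gives $V$ with $\mathrm{dist}(\mathrm{ev}_\theta,V)\le\delta$.

Let each $\mathcal C_a$ be a grid in $[-R,R]$ of mesh $\delta(1+R)^{-t}\le\eta_1$, and let $\beta_a^*$ be the grid point nearest to $\theta_a$. For the point type,
$$\|\mathrm{ev}_\theta\circ D_{a,\beta_a^*}\|\le|\theta_a-\beta_a^*|(1+R)^t\le\delta.$$
Lemma 5.2 returns a tuple within $2\eta_1$ of $\theta$ in every coordinate. The grids have total size $U^{O(h)}$, so the cost is $U^{O(h^2)}$. ∎

### A.4 Proof of Lemma 5.4

Let $x\sim N(0,\Sigma)$ and $v^*=\mathbb E\,\mathrm{ev}_x$. Gaussian moment bounds give $\mathbb E(1+\|x\|)^{O(t)}\le U^{O(h)}$. Put $\eta_1=\eta/(2\sqrt n)$, and let $\delta$ be the tolerance of Lemma 5.2 for radius $R+1$ and accuracy $\eta_1$. Choose $\xi=U^{-O(h)}$ such that $\xi\le\eta_1$ and $\sqrt t\,\xi\|v^*\|\le\delta$.

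**Candidates for one column.** Define Hermite polynomials by
$$\sum_jH_j(y;s)\frac{u^j}{j!}=e^{uy-su^2/2}.$$
Define $\Psi_{a,s}(x)\in\mathcal P_t^*$ by its values on homogeneous polynomials $p$ of degree $j\le t$:
$$\Psi_{a,s}(x)(p)=H_j(x_a;s)\,p(x)/j!.$$
The Gaussian change of measure gives
$$\mathbb E\big[e^{ux_a-\Sigma_{aa}u^2/2}p(x)\big]=\mathbb E\,p(x+u\Sigma e_a).$$
The coefficient of $u^j$ on the right is $p(\Sigma e_a)$. Hence
$$\mathbb E\,\Psi_{a,\Sigma_{aa}}=\mathrm{ev}_{\Sigma e_a}.\tag{3}$$

The polynomial $H_j$ has degree at most $j$ in $(y,s)$ and coefficients of magnitude at most $j!$. For $s\in[0,R]$, both $\|\Psi_{a,s}(x)\|$ and $\|\partial_s\Psi_{a,s}(x)\|$ are therefore at most $(tR(1+\|x\|))^{O(t)}$. With (3), this yields
$$\mathbb E\|\Psi_{a,s}\|^2\le U^{O(h)},\qquad\|\mathbb E\Psi_{a,s}-\mathrm{ev}_{\Sigma e_a}\|\le U^{O(h)}|s-\Sigma_{aa}|.$$

Apply Lemma 5.3 with accuracy $\xi$ for every $s$ in a grid of $[0,R]$. Its size parameter is $nkR/\xi=U^{O(h)}$. A grid of size $U^{O(h^2)}$ thus contains an $s$ that meets its hypothesis, and each call costs $U^{O(h^3)}$.

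Let $\mathcal C_a$ consist of all outputs of norm at most $R+1$. It has size $U^{O(h^3)}$. With probability at least $1-\zeta/(n+1)$, it contains some $\beta_a^*$ within $\xi$ of $\Sigma e_a$.

**Assembling the columns.** Lemma 5.1, applied to $x\mapsto\mathrm{ev}_x$, gives $V$ with $\mathrm{dist}(v^*,V)\le\delta$ with probability at least $1-\zeta/(n+1)$. By Stein's identity,
$$v^*(D_{a,\beta_a^*}p)=v^*\big(\langle\Sigma e_a-\beta_a^*,\nabla p\rangle\big).$$
So $\|v^*\circ D_{a,\beta_a^*}\|\le\sqrt t\,\xi\|v^*\|\le\delta$.

Lemma 5.2, for the covariance type, returns a matrix whose columns are within $2\eta_1$ of those of $\Sigma$. Its Frobenius error is at most $\eta$, and symmetrizing does not increase this error. The cost is $(nU^{O(h^3)})^{O(h)}=U^{O(h^4)}$. ∎

### A.5 Proof of Lemma 5.5

By (S2) and affine invariance, assume $\gamma=N(0,I)$. Write $Q=N(\mu,\Sigma)$ and $A=\Sigma-I$. The eigenvalues of $\Lambda_Q$ lie in $[1/K,K]$, and $\|\Lambda_Q-I\|_F\le K\log K$. The matrices $\Sigma+\mu\mu^\top$ and $\Sigma^{-1}$ are principal blocks of $\Lambda_Q$ and $\Lambda_Q^{-1}$, respectively. With $R=2K^2$, it follows that
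$$\|\mu\|,\ \|\Sigma\|_{\rm op},\ \|A\|_F\le R,\qquad\Sigma\succeq I/K.$$

We use the standard bound (see Devroye et al., 2018)
$$\mathrm{TV}\big(N(\mu,\Sigma),N(\mu',\Sigma')\big)=O\big(\|\Sigma^{-1/2}(\mu-\mu')\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big).\tag{4}$$
Let $\eta=c_0\epsilon/K$ for a small absolute constant $c_0$. By (4), it suffices to find $\mu$ and $A$ to accuracy $3\eta$.

Put $U=kK/\epsilon$ and $\tau=U^{-Ch}$, where the constant $C$ is chosen at the end. The *centered source* is the source for $N(0,\Sigma)$ given by (S3).

For a symmetric matrix $S$ of size at most $k^2$, let $\mathcal H_S=\exp(\frac12\langle S,\nabla^2\rangle)$ act on $\mathcal P_t$. Then $\mathcal H_S\mathcal H_{S'}=\mathcal H_{S+S'}$, and $\mathbb E_{N(\theta,S)}\,p=(\mathcal H_Sp)(\theta)$ when $S\succeq0$. The operator $\langle S,\nabla^2\rangle$ lowers degrees. Diagonalizing $S$ shows that its norm is at most $tk\|S\|_F$. Therefore
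$$\|\mathcal H_S\|_{\rm op}\le(1+tk\|S\|_F)^t,\qquad\|\mathcal H_S-I\|_{\rm op}\le tk\|S\|_F\ \ \text{if }tk\|S\|_F\le1.\tag{5}$$

**Step 1: linear spans.** Apply Lemma 5.1 to the feature $x$ on the original source. This gives a subspace $E$ of dimension at most $k^2$ with $\mathrm{dist}(\mu,E)\le\eta$.

Apply it to $xx^\top-I$ on the centered source. This gives symmetric matrices $B_1,\dots,B_m$, orthonormal in the Frobenius inner product and with $m\le k^2$, whose span is within $\eta$ of $A$. Both calls take $\mathrm{poly}(d,U,1/\lambda,1/\zeta)$ time.

**Step 2: the low-rank parts.** Split $B_l=B_l^{\rm hi}+B_l^{\rm lo}$, where $B_l^{\rm hi}$ keeps the eigenvalues of magnitude greater than $\tau$. Such splittings of quadratic forms appear in Diakonikolas et al. (2010).

Let $F$ be the sum of $E$ and the ranges of all $B_l^{\rm hi}$. Then $\dim F\le k^2+k^2/\tau^2=U^{O(h)}$. Project the centered source onto $F$, and use Lemma 5.4 to decode the projected covariance $\Sigma_F$ to accuracy $\tau$. This costs $U^{O(h^5)}$.

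An accurate candidate determines each $\langle B_l^{\rm hi},A\rangle$ to within $\tau$. It also gives an estimate $\hat\Sigma_E$ of the covariance on $E$ with Frobenius error at most $\tau$.

**Step 3: the mean.** Project the original source onto $E$, so that the target becomes $y\sim N(\mu_E,\Sigma_E)$. For each candidate from Step 2, use the feature $\Psi=\mathrm{ev}_y\circ\mathcal H_{-\hat\Sigma_E}$. Its expectation is $\mathrm{ev}_{\mu_E}\circ\mathcal H_{\Sigma_E-\hat\Sigma_E}$. For an accurate candidate, (5) gives
$$\mathbb E\|\Psi\|^2\le U^{O(h)},\qquad\|\mathbb E\Psi-\mathrm{ev}_{\mu_E}\|\le\tau U^{O(h)}.\tag{6}$$

**Step 4: the remaining parts.** On the centered source, define
$$y_l=x^\top B_l^{\rm lo}x-\operatorname{tr}B_l^{\rm lo},\qquad\theta_l=\langle B_l^{\rm lo},A\rangle,\qquad\Gamma_{ll'}=2\langle B_l^{\rm lo},B_{l'}^{\rm lo}\rangle.$$
The matrix $\Gamma$ is known, and $\|\theta\|\le kR$. Use the feature $\Psi'=\mathrm{ev}_y\circ\mathcal H_{-\Gamma}$.

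Under the target, $y_l$ is a quadratic polynomial of a Gaussian with $\mathbb Ey_l^2\le3R^2$. Gaussian hypercontractivity gives $\mathbb Ey_l^{2t}\le(2t)^{2t}(3R^2)^t$. Together with (5), this shows $\mathbb E\|\Psi'\|^2\le U^{O(h)}$.

Fix a unit vector $u\in\mathbb R^m$ and put $B=\sum_lu_lB_l^{\rm lo}$. Then $\|B\|_F\le k$ and $\|B\|_{\rm op}\le k\tau$. The formula $\mathbb Ee^{s\,x^\top Bx}=\det(I-2sB\Sigma)^{-1/2}$ shows that, for $j\le t$, the number $\mathbb E\Psi'(\langle u,\cdot\rangle^j)/j!$ is the coefficient of $s^j$ in
$$e^{-s^2\|B\|_F^2}\,\mathbb Ee^{s\langle u,y\rangle}=\exp\Big(s\langle u,\theta\rangle+\sum_{i\ge2}\kappa_is^i\Big).$$
Here
$$\kappa_2=2\operatorname{tr}(B^2A)+\operatorname{tr}\big((BA)^2\big),\qquad\kappa_i=\frac{2^{i-1}}{i}\operatorname{tr}\big((B\Sigma)^i\big)\quad(i\ge3).$$
We have $|\kappa_2|\le3k^2R^2\tau$. For $i\ge3$,
$$|\kappa_i|\le(2R)^i\|B\|_F^2\|B\|_{\rm op}^{i-2}\le(2kR)^i\tau.$$
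Every term of the coefficient other than $\langle u,\theta\rangle^j/j!$ contains some $\kappa_i$. Hence
$$\big|\mathbb E\Psi'(\langle u,\cdot\rangle^j)-\langle u,\theta\rangle^j\big|\le\tau U^{O(h)}.$$
Polarization transfers this bound to each monomial of degree $j$, at the cost of a factor at most $j^j$. There are at most $(m+1)^t$ monomials, so
$$\|\mathbb E\Psi'-\mathrm{ev}_\theta\|\le\tau U^{O(h)}.\tag{7}$$

**Step 5: combining the estimates.** Steps 3 and 4 take place in dimension at most $k^2$, and the constants in (6) and (7) do not depend on $C$. Choose $C$ so large that $k\tau\le\eta$, $tk\tau\le1$, and both bounds meet the hypothesis of Lemma 5.3 with radius $kR$ and accuracy $\eta$. That lemma then decodes $\mu_E$ and $\theta$, at cost $U^{O(h^2)}$ per call.

For each combination of candidates, estimate $\langle B_l,A\rangle=\langle B_l^{\rm hi},A\rangle+\theta_l$, and let $\hat A$ be the combination of the $B_l$ with these coefficients. Output $N(\hat\mu_E,I+\hat A)$ if the covariance is positive definite. For accurate candidates,
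$$\|\hat\mu_E-\mu\|\le2\eta,\qquad\|\hat A-A\|_F\le\eta+k\tau+\eta\le3\eta<1/K.$$
So this candidate is output, and it is accurate by (4).

Only five calls need to succeed, and we give each failure probability $\zeta/5$. The total cost is $U^{O(h^5)}$. ∎

## Appendix B. Proofs for annealing

### B.1 Auxiliary lemmas

We introduce two lemmas before proving Theorem 5.6. Write $\mathrm{BC}(G,\gamma)=\int\sqrt{G\gamma}$.

**Lemma B.1.** *There is an absolute constant $C_1\ge1$ such that, for nondegenerate Gaussians and $J\ge2$, $\mathrm{BC}(G,\gamma)\ge1/J$ implies $\Delta(G,\gamma)\le C_1\log J$.*

*Proof.* By affine invariance, take $\gamma=N(0,I)$ and $G=N(\mu,\Sigma)$. Let $\ell_1,\dots,\ell_d$ be the logarithms of the eigenvalues of $\Sigma$. A Gaussian integral gives
$$-\log\mathrm{BC}(G,\gamma)=\frac12\sum_j\log\cosh(\ell_j/2)+\frac14\mu^\top(I+\Sigma)^{-1}\mu.$$
Since $\log\cosh(s/2)=\Omega(\min(s^2,|s|))$, we get $\|\ell\|=O(\log J)$. Consequently $\|\mu\|^2\le4(1+\|\Sigma\|_{\rm op})\log J\le J^{O(1)}$.

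We have $\Delta(G,N(\mu,I))=\|\ell\|$. The matrix $\Lambda_{N(\mu,I)}$ has two eigenvalues with product $1$ and sum $2+\|\mu\|^2$, and its other eigenvalues equal $1$. So $\Delta(N(\mu,I),\gamma)\le\sqrt2\log(2+\|\mu\|^2)$. The triangle inequality finishes the proof. ∎

**Lemma B.2.** *Let $T\ge1$ be an integer and $J\ge2$. Suppose we are given a list $\mathcal L$ of at most $J^T/6$ nondegenerate Gaussians and samples from a mixture. In time $\mathrm{poly}(d,T,|\mathcal L|,\alpha^{-T},\log(1/\zeta))$, one can select at most $4\alpha^{-T}$ members of $\mathcal L$ with the following property.*

*Let $G$ be a nondegenerate Gaussian component of weight at least $\alpha$ that is within total variation distance $1/(8T)$ of some $\gamma^*\in\mathcal L$. With probability at least $1-\zeta$, some selected $\gamma$ has $\Delta(G,\gamma)\le3C_1\log J$.*

*Proof.* Draw $N=\lceil16\alpha^{-T}\log(1/\zeta)\rceil$ tuples, each of $T$ independent samples. The *winner* of a tuple is the member of $\mathcal L$ that gives it the largest likelihood. Put $r=C_1\log J$, and call a winner *close* if its $\Delta$-distance to $G$ is at most $r$.

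With probability at least $\alpha^T$, a tuple comes entirely from $G$. Condition on this event. Then
$$\Pr\big(\gamma^{*\otimes T}<\tfrac12G^{\otimes T}\big)\le2\,\mathrm{TV}(\gamma^{*\otimes T},G^{\otimes T})\le\tfrac14.$$
If $\mathrm{BC}(G,\gamma)<1/J$, Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\big(\gamma^{\otimes T}\ge\tfrac12G^{\otimes T}\big)\le\sqrt2\,J^{-T}.$$
By a union bound and Lemma B.1, the winner is close with conditional probability at least $1-1/4-\sqrt2/6>1/2$. A Chernoff bound shows that at least $\alpha^TN/4$ winners are close, with probability at least $1-\zeta$. Winners are counted with multiplicity.

Now proceed greedily. While some remaining winner has at least $\alpha^TN/4$ remaining winners within distance $2r$, select it and delete all of those winners. At most $4\alpha^{-T}$ are selected.

Close winners are within $2r$ of each other, so the process cannot stop before one of them is deleted. The winner selected at that step is within $3r$ of $G$. ∎

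### B.2 Proof of Theorem 5.6

Call $i$ a *target* if $w_i\ge\alpha$ and $G_i=N(\mu_i,\Sigma_i)$ is $b$-bounded. Set
$$T=2\big\lceil(3C_1+1)C_0h^5\big\rceil+2,\qquad\epsilon_0=\min\Big\{\epsilon,\frac1{16T}\Big\},\qquad J=\Big(\frac{k}{\alpha\epsilon_0}\Big)^2,\qquad K=J^{3C_1}.$$

**Noise levels.** Adding independent $N(0,sI)$ noise to both views gives a $(k,\rho\alpha)$-source for $G_i^s=N(\mu_i,\Sigma_i+sI)$, for every target $i$.

Start at $s_0=100d\,4^b$. For a small absolute constant $c_1$, multiply $s$ by $1-c_1\epsilon_0/d$ until $s\le c_1\epsilon_04^{-b}/d$, and then set $s=0$. The number of levels is
$$n_{\rm lev}=O\big((d/\epsilon_0)(b+\log(d/\epsilon_0))\big).$$
By (4), consecutive levels $s,s'$ satisfy $\mathrm{TV}(G_i^s,G_i^{s'})\le\epsilon_0$.

**Invariant.** At level $s$ we hold at most $4\alpha^{-T}$ reference Gaussians, and each target $G_i^s$ is within $\Delta$-distance $\log K$ of one of them.

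At level $s_0$, the single reference $N(0,s_0I)$ suffices. Indeed, after rescaling by $s_0^{-1/2}$, each target has $\|\Lambda-I\|_F\le1/2$, so its distance to the reference is at most $1$.

**Inductive step.** Run Lemma 5.5 with accuracy $\epsilon_0$ for each reference, and let $\mathcal L_s$ be the union of the outputs. It contains an $\epsilon_0$-approximation of each target $G_i^s$. Since $\alpha^{-T}\le J^{T/2}$ and $kK/\epsilon_0\le J^{3C_1+1}$,
$$|\mathcal L_s|\le4J^{T/2}\cdot J^{(3C_1+1)C_0h^5}\le4J^{T-1}\le J^T/6.$$

If $s=0$, output $\mathcal L_0$. Otherwise, let $s'$ be the next level. Each target $G_i^{s'}$ is within $2\epsilon_0\le1/(8T)$ of a member of $\mathcal L_s$. Apply Lemma B.2 to $\mathcal L_s$, using first views of fresh pairs at level $s'$. Since $3C_1\log J=\log K$, this restores the invariant.

For each level and target, one call to Lemma 5.5 and one call to Lemma B.2 must succeed. Taking $\zeta=1/(200k\,n_{\rm lev})$ bounds the total failure probability by $0.01$. Finally, $J=(k/(\alpha\epsilon))^{O(1)}$ and $T=O(\log^5k)$, which give the claimed list size and running time. ∎

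## Appendix C. Proofs of the main results

### C.1 Proof of Lemma 5.7

For $\pi$ in the probability simplex, put
$$q_\pi=(1-\epsilon)\sum_j\pi_jf_j+\frac\epsilon N\sum_jf_j.$$
Some $q^*=q_{\pi^*}$ satisfies $\mathrm{TV}(P,q^*)\le2\epsilon$.

Run projected online gradient ascent for $S$ steps. At step $s$, with current iterate $\pi_s$, draw $X_s\sim P$ and use the affine reward $r_s(\pi)=q_\pi(X_s)/q_{\pi_s}(X_s)$. We have $r_s(\pi_s)=1$ and $\|\nabla r_s\|\le N^{3/2}/\epsilon$.

With a suitable constant step size, the regret is at most the diameter times the gradient bound times $\sqrt S$ (Zinkevich, 2003). For $S=\lceil2N^3/\epsilon^4\rceil$, this gives $\frac1S\sum_sr_s(\pi^*)\le1+\epsilon$.

Output $\hat P=\frac1S\sum_sq_{\pi_s}$. Taking expectations and using convexity of $u\mapsto1/u$,
$$\mathbb E\int\frac{Pq^*}{\hat P}\le1+\epsilon.$$
Let $g=\min(P,q^*)$. Then $g^2\le Pq^*$ and $\int g\ge1-2\epsilon$, so
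$$\mathbb E\int\frac{(g-\hat P)^2}{\hat P}\le(1+\epsilon)-2(1-2\epsilon)+1=5\epsilon.$$
By Cauchy–Schwarz, $\mathbb E\|g-\hat P\|_1\le\sqrt{5\epsilon}$. Also $\|P-g\|_1=1-\int g\le\|g-\hat P\|_1$. Therefore $\mathrm{TV}(P,\hat P)\le\|g-\hat P\|_1$. ∎

### C.2 Proof of Theorem 4.2

Run Theorem 5.6 with accuracy $\epsilon'=\epsilon^2/8000$ and $\alpha=\epsilon'/k$, obtaining a list $\mathcal L$. Let $\gamma_i\in\mathcal L$ be nearest to $G_i$. Components of weight below $\alpha$ have total weight at most $\epsilon'$. So with probability at least $0.99$,
$$\sum_iw_i\mathrm{TV}(G_i,\gamma_i)\le2\epsilon'.\tag{8}$$
On this event, $\sum_{i,j}\Pi_{ij}\gamma_i\otimes\gamma_j$ is within $4\epsilon'$ of $P$.

Lemma 5.7, applied to the $|\mathcal L|^2$ product densities, gives expected error at most $\sqrt{20\epsilon'}=\epsilon/20$. By Markov's inequality, the total failure probability is at most $0.06$. ∎

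### C.3 Proof of Corollary 4.4

**Classification.** Take a list satisfying (8) with $\epsilon'=c_2\epsilon$ for a small constant $c_2$, and let $N=|\mathcal L|+1$. Draw $n$ labeled examples. Let $n_i$ be the number in class $i$, and put $\hat w_i=n_i/n$.

For each class with $n_i\ge1$, choose $\hat G_i\in\mathcal L$ by the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). This estimate compares empirical and candidate probabilities on the sets $\{\gamma>\gamma'\}$ with $\gamma,\gamma'\in\mathcal L$. We estimate the candidate probabilities by simulation to accuracy $\epsilon'$. Conditional on the labels, its guarantee is
$$\mathbb E\,\mathrm{TV}(\hat G_i,G_i)\le3\,\mathrm{TV}(\gamma_i,G_i)+O\big(\sqrt{\log N/n_i}+\epsilon'\big).$$
If $n_i=0$, choose $\hat G_i$ arbitrarily.

The classifier $x\mapsto\arg\max_i\hat w_i\hat G_i(x)$ has excess error at most
$$\sum_i\|\hat w_i\hat G_i-w_iG_i\|_1\le\sum_i|\hat w_i-w_i|+2\sum_i\hat w_i\mathrm{TV}(\hat G_i,G_i).$$
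Using (8) and $\sum_i\sqrt{n_i}\le\sqrt{kn}$, the expectation of the right side is $O(\epsilon'+\sqrt{k\log N/n})$. Since $\log N=O(\log^5(k)\log(k/\epsilon))$, the first claim follows from Markov's inequality.

**Clustering.** If $\rho=1$, then $\Pi=\mathrm{diag}(w)$. Assume the conclusion of Theorem 4.2. Answer "same" on the set
$$\mathcal A=\{\hat P\ge\tfrac12\hat M\otimes\hat M\}.$$
Write $M\otimes M=Q_=+Q_{\ne}$, where $Q_==\sum_iw_i^2G_i\otimes G_i\le P$. The error of the test is $Q_{\ne}(\mathcal A)+Q_=(\mathcal A^c)$.

Let $\mathcal B$ be the set of pairs to which the Bayes classifier gives equal labels. Each of $Q_{\ne}(\mathcal B)$, $Q_=(\mathcal B^c)$ and $P(\mathcal B^c)$ is at most $2\,\mathrm{err}^*$, because each event forces a misclassified view. Also $\mathrm{TV}(\hat M\otimes\hat M,M\otimes M)\le2\epsilon$. Hence
$$Q_{\ne}(\mathcal A)\le Q_{\ne}(\mathcal B)+2\hat P(\mathcal A\setminus\mathcal B)+2\epsilon\le6\,\mathrm{err}^*+4\epsilon.$$
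On $\mathcal F=\mathcal B\setminus\mathcal A$,
$$Q_=(\mathcal F)\le P(\mathcal F)\le\tfrac12(M\otimes M)(\mathcal F)+2\epsilon\le\tfrac12Q_=(\mathcal F)+\mathrm{err}^*+2\epsilon.$$
Thus $Q_=(\mathcal A^c)\le Q_=(\mathcal F)+Q_=(\mathcal B^c)\le4\,\mathrm{err}^*+4\epsilon$. Adding the two bounds proves the second claim. ∎
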